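# Polynomial Length and Iteration Bounds for the Lifting-Penalty Method with a Fixed Penalty Parameter and Constraints of Fixed Size

Claude

*Autonomous unpublished manuscript*

**Abstract:** Liu, Yang and Yu applied a majorization–minimization (MM) iteration to a lifted penalty form of quadratic programming with $n$ variables and an $m\times m$ quadratic matrix inequality. They proved that its cluster points are KKT points of the penalized problem. We strengthen this theorem, for a fixed penalty parameter and exactly solved subproblems. Let $p$ be $1+m(m+1)/2$ plus a count of the remaining conic constraints, and let $\kappa$ be the trace bound of the lifting. The iterates $x^k$ have total length at most $(70p^2n)^{p+4}\sqrt\kappa$, for all data and all penalty parameters, without a constraint qualification. Hence only $O(1/\epsilon)$ steps are longer than $\epsilon$, with a constant polynomial in $n$ for fixed $p$. The iterates converge at the rate $O(k^{-1/D})$, where $D=(70p^2n)^{p+1}$. For fixed $m\ge2$ and one additional second-order cone constraint, examples show that the worst-case length, iteration constant and inverse rate exponent are all $n^{m(m+1)/2+O(1)}$, where the $O(1)$ term is absolute.

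**Keywords:** majorization–minimization method; quadratic matrix inequality; iteration complexity; trajectory length

## 1. Introduction

The subject of this paper is the problem

$$
\min_x\ \varphi(x)=x^TQx+q^Tx\quad\text{s.t.}\quad G(x,xx^T)\succeq0,\quad \mathcal Ax-b\in K, \tag{1}
$$

where $x\in\mathbb R^n$, $Q\in\mathbb S^n$, and

$$
G(x,Y)=\sum_{i,j=1}^n y_{ij}A_{ij}+\sum_{i=1}^n x_iA_{i0}+A_{00},\qquad A_{ij}\in\mathbb S^m .
$$

The map $\mathcal A$ is linear, and the factors of the cone $K$ are semidefinite cones, second-order cones, nonnegative orthants or Euclidean spaces.

Liu, Yang and Yu [1] replace $xx^T$ by a matrix $Y\succeq xx^T$, penalize $\operatorname{tr}(Y)-x^Tx$, and solve the penalized problem by a majorization–minimization (MM) method. Their main result [1, Theorem 2] assumes that (1) is strictly feasible and has a bounded feasible set. It states that the objective values converge and that every cluster point is a Karush–Kuhn–Tucker (KKT) point of the penalized problem. Related penalized relaxations were studied in [2,3]. There, a single step from a regular feasible point is shown to have a rank-one solution when the penalty is large.

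The MM method is a difference-of-convex algorithm. Such algorithms reach a step of length $\epsilon$ within $O(\epsilon^{-2})$ iterations, and this order is essentially sharp for general functions [4,5]. For semialgebraic problems, convergence of the whole sequence follows from the Kurdyka–Łojasiewicz theory [6,7]. Length bounds with constants depending on the function are given in [8] for the gradient method. The general explicit Łojasiewicz exponents are exponential in the number of variables [9–11]. Dimension-free exponents are known for a single quadratic constraint [12–14], and the case of several quadratic equations is raised in [14].

The closest geometric work concerns continuous gradient flows. D'Acunto and Kurdyka [15] compare a trajectory with the *talweg*, the set on which the gradient norm is smallest within each level set. Their length bound for polynomials is exponential in $n$. Coste and Moussa [16] combine this idea with methods of Barvinok [17] to bound the geodesic diameter of a set defined by a fixed number of quadrics by a polynomial in $n$.

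Our goal is to determine how the behavior of the discrete MM method depends on $n$ when the constraints have fixed size. Put

$$
p=1+\frac{m(m+1)}2+p_K,\qquad \Lambda=(70p^2n)^{p+4},\qquad D=(70p^2n)^{p+1}. \tag{2}
$$

Here $p_K$ is a sum over the factors of $K$. A factor $\mathbb S^r_+$ contributes $r(r+1)/2$, a factor $\mathbb R^r_+$ contributes $r$, a second-order cone of any dimension contributes $2$, and a Euclidean space contributes $0$. For a fixed penalty parameter and exactly solved subproblems, we prove the following.

- The iterates $x^k$ have length at most $\Lambda\sqrt\kappa$, where $\kappa$ is the bound imposed on $\operatorname{tr}(Y)$, and they converge at the rate $O(k^{-1/D})$ (Theorem 1). No constraint qualification is needed.
- Under Slater's condition and an error bound, with a bounded feasible set, a feasible start and a large penalty, the limit is a KKT point of (1) itself (Corollary 1).
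- For fixed $m\ge2$ and $K$ a second-order cone, the worst-case length divided by $\sqrt\kappa$ lies between constant multiples of $n^{m(m+1)/2-1}$ and $n^{m(m+1)/2+7}$. The iteration bound and the rate are sharp in the same sense (Theorem 2).

Convergence of $\{x^k\}$ alone can be deduced from [6,7]. The contribution is the explicit bounds and their sharpness. We borrow the talweg comparison from [15,16], but we use no talweg in the space of the variables. Instead, the optimality conditions are relaxed to a least-norm problem whose solution is a rational function of the $p$ multipliers and two scalars. Bézout's theorem is then applied in only $p+2$ variables, which yields the exponent $p+O(1)$.

Section 2 contains the upper bounds, Section 3 the examples, and Section 4 the conclusions. Table 1 collects the notation.

**Table 1.** Notation.

| Symbol | Meaning |
|---|---|
| $\mathbb S^r$, $\mathbb S^r_+$ | Symmetric and positive semidefinite matrices of order $r$ |
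| $A\bullet B$ | $\operatorname{tr}(A^TB)$ |
| $\lVert\cdot\rVert$, $\lVert\cdot\rVert_F$ | Euclidean or spectral norm, and Frobenius norm |
| $\mathcal F$ | Feasible set of (1) |
| $N_\Omega(z)$ | Normal cone to $\Omega$ at $z$ |

## 2. Convergence of the Lifting-Penalty Method

For $\mu,\kappa>0$, the penalized problem of [1] is

$$
\min_{(x,Y)\in\Omega_c}\ f_\mu(x,Y)=Q\bullet Y+q^Tx+\mu\big(\operatorname{tr}(Y)-x^Tx\big), \tag{3}
$$

where

$$
\Omega_c=\{(x,Y):\ G(x,Y)\succeq0,\ Y\succeq xx^T,\ \operatorname{tr}(Y)\le\kappa,\ \mathcal Ax-b\in K\}.
$$

This set is compact and convex, and we assume that it is nonempty. Whenever we refer to the original problem, we assume as in [1] that $x^Tx\le\kappa/2$ on $\mathcal F$.

**Algorithm 1** (the MM method; Algorithm 2 of [1] without its stopping test).

- **Step 1.** Take any $(x^1,Y^1)\in\Omega_c$ and put $k=1$.
- **Step 2.** Let $(x^{k+1},Y^{k+1})$ be any minimizer over $\Omega_c$ of the affine function $f_\mu(x,Y)+\mu\|x-x^k\|^2$.
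- **Step 3.** Increase $k$ by one and return to Step 2.

Any resulting sequence is called a *run*. With $t_k=f_\mu(x^k,Y^k)/\mu$ and $d_k=\|x^{k+1}-x^k\|$, every run satisfies

$$
t_k-t_{k+1}\ge d_k^2,\qquad d_k\le2\sqrt\kappa. \tag{4}
$$

We use three published facts.

- **(F1)** If $\ell$ linear equations have a positive semidefinite solution, they have one whose rank $r$ satisfies $r(r+1)/2\le\ell$ [18].
- **(F2)** For $r$ polynomials of degree at most $\delta$, the degrees of the irreducible components of their common complex zero set sum to at most $\delta^r$ [19, Example 12.3.1].
- **(F3)** A subset of $\mathbb R^r$ defined by weak polynomial inequalities whose degrees sum to $d$ has at most $\frac12(d+2)(d+1)^{r-1}$ connected components [20, Theorem 3].

Set $N=n(m+2)+2p+2$ and $\delta=4N(p+2)+8$. Since $p\ge m+1\ge2$, we have $N\le3(p+1)n$, and so

$$
16N\le\delta\le38p^2n. \tag{5}
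$$

For linearly independent matrices $C_{-1},C_0,\dots,C_p\in\mathbb S^N$, write

$$
M(y,t)=C_0-tC_{-1}+\sum_{i=1}^py_iC_i,\qquad \beta(t)=(\beta_{-1},\dots,\beta_p)=(1,t,0,\dots,0).
$$

Call a pair $(t,\epsilon)$ with $\epsilon>0$ *admissible* if there are $v\in\mathbb R^N$ and $y\in\mathbb R^p$ such that

$$
v^TC_iv=\beta_i(t)\quad(-1\le i\le p),\qquad \|v\|^2+\epsilon^{-2}\|M(y,t)v\|^2\le6. \tag{6}
$$

**Lemma 1.** *Let $\kappa=1$. For every run, every $\bar k\ge2$ and every $\eta>0$, there are linearly independent $C_{-1},\dots,C_p\in\mathbb S^N$ and numbers $\tilde t_k$ such that $|\tilde t_k-t_k|\le\eta$ and $(\tilde t_k,d_{k-1}+\eta)$ is admissible for $2\le k\le\bar k$.*

**Proof.** The objective and the constraints of (3) depend on $W=Y-xx^T\succeq0$ through $m(m+1)/2+2$ linear functionals. By (F1), $W$ can be replaced by $VV^T$ with $V\in\mathbb R^{n\times(m+1)}$ without changing their values.

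Next, turn the constraints into equations with squared slacks. Equate each semidefinite block with $LL^T$, where $L$ is lower triangular, and each scalar inequality with a square. Write a second-order cone constraint $w_0\ge\|\bar w\|$ as $w_0=\zeta_1^2$ and $w_0^2-\|\bar w\|^2=\zeta_2^2$. This gives $p$ equations $h_1(u)=\dots=h_p(u)=0$ of degree at most two in $u=(x,V,\zeta)$, where $\zeta\in\mathbb R^p$ collects the slacks. The function $h_0(u)=f_\mu(x,xx^T+VV^T)/\mu$ also has degree at most two.

For $2\le k\le\bar k$, the $k$th iterate gives a point $u^k$ with $h_0(u^k)=t_k$ that minimizes $h_0(u)+\|x-x^{k-1}\|^2$ subject to these equations. We have $\|x^k\|^2+\|V^k\|_F^2=\operatorname{tr}(Y^k)\le1$. After rescaling $\zeta$, we may assume that $\|u^k\|^2<2$ for all these $k$.

Multipliers need not exist, so we use the standard penalty construction of approximate ones (see [21]). Let $u^k_\rho$ minimize

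$$
h_0(u)+\|x-x^{k-1}\|^2+\|u-u^k\|^2+\rho\sum_{i=1}^ph_i(u)^2
$$

over $\|u\|^2\le2$. The minimum is at most the value at $u^k$, so every cluster point as $\rho\to\infty$ satisfies the equations. Optimality of $u^k$ then gives $u_\rho^k\to u^k$ and $\sqrt\rho\,h_i(u^k_\rho)\to0$ for $i\ge1$. For large $\rho$ the minimizer is interior. With $y_i=2\rho h_i(u^k_\rho)$, we obtain

$$
\nabla h_0(u^k_\rho)+\sum_{i=1}^py_i\nabla h_i(u^k_\rho)\to-2(x^k-x^{k-1},0,0). \tag{7}
$$

Introduce variables $\chi_0,\dots,\chi_p$ and put $v=(1,u,\chi)\in\mathbb R^N$. Define symmetric matrices by $v^TC_iv=h_i(u)+\chi_i/\sqrt\rho$ for $0\le i\le p$, and let $C_{-1}=\operatorname{diag}(1,0,\dots,0)$. They are linearly independent, because only $C_i$ involves $\chi_i$.

Take $u=u^k_\rho$, $\chi_0=0$, $\chi_i=-\sqrt\rho\,h_i(u^k_\rho)$ for $i\ge1$, and $\tilde t_k=h_0(u^k_\rho)$. The equations in (6) hold, $\tilde t_k\to t_k$, and $\|v\|^2\le3$ for large $\rho$.

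Write $M(y,\tilde t_k)v=(r_0,r)$ with $r_0\in\mathbb R$. The vector $2r$ consists of the left side of (7) and the numbers $1/\sqrt\rho$ and $y_i/\sqrt\rho$, which tend to zero. Hence $\|r\|\to d_{k-1}$. Since $v^TMv=0$, we have $r_0=-(u,\chi)^Tr$, so $\|Mv\|^2\le3\|r\|^2$. Thus (6) holds with $\epsilon=d_{k-1}+\eta$ for all the finitely many $k$ once $\rho$ is large. $\square$

The next lemma is the main estimate.

**Lemma 2.** *Let $C_{-1},\dots,C_p\in\mathbb S^N$ be linearly independent, and let finitely many admissible pairs be given. There is a function $\sigma:\mathbb R\to(0,\infty]$ whose epigraph is closed and contains these pairs, such that:*

*(a) for each $\epsilon>0$, the set $I_\epsilon=\{t:\sigma(t)\le\epsilon\}$ is a union of at most $\delta^{p+2}$ intervals or points;*

*(b) a nonzero real polynomial of degree at most $\delta^{p+1}$ vanishes on the boundary of $\operatorname{epi}\sigma$;*

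*(c) $\int_{\mathbb R}dt/\sigma(t)\le112N^2\delta^{p+2}$.*

**Proof.** *A least-norm problem.* For $z=(y,t,\epsilon)$ with $\epsilon>0$, put $A=M(y,t)/\epsilon$ and $P=(I+A^2)^{-1}$. For $X\in\mathbb S^N$, put

$$
\widehat X=\begin{pmatrix}X&XA\\AX&AXA\end{pmatrix},\qquad\text{so that}\qquad\|\widehat X\|_F^2=\operatorname{tr}(P^{-1}XP^{-1}X).
$$

Let $\Phi(z)$ be the minimum of $\|\widehat X\|_F^2$ subject to

$$
C_i\bullet X=\beta_i(t)\qquad(-1\le i\le p). \tag{8}
$$

The block form shows that $\Phi$ is nonincreasing in $\epsilon$. If (6) holds, the choice $X=vv^T$ gives $\Phi(z)\le36$.

The Gram matrix $\Gamma_{ij}=\operatorname{tr}(C_iPC_jP)$ is positive definite. The minimizer and the minimum are

$$
X=P\Big(\sum_i(\Gamma^{-1}\beta)_iC_i\Big)P,\qquad\Phi=\beta^T\Gamma^{-1}\beta.
$$

From now on, $X$ denotes this minimizer. Also put $S=(P\ \ PA)\in\mathbb R^{N\times2N}$.

We record the degrees in $z$. Let $\pi=\det(M^2+\epsilon^2I)$ and $\tilde P=\epsilon^2\operatorname{adj}(M^2+\epsilon^2I)$. Both have degree at most $2N$, and $P=\tilde P/\pi$. The matrix $\tilde\Gamma=\pi^2\Gamma$ has polynomial entries of degree at most $4N$, and

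$$
\Phi=\frac{\pi^2\beta^T\operatorname{adj}(\tilde\Gamma)\beta}{\det\tilde\Gamma},\qquad
X=\frac{\tilde P\big(\sum_i(\operatorname{adj}(\tilde\Gamma)\beta)_iC_i\big)\tilde P}{\det\tilde\Gamma}.
$$

Consequently, each entry of $S$ and of $\widehat X$ is a quotient of polynomials of degree at most $\delta$, with a positive denominator.

*The function $\sigma$.* Fix a multiplier $y$ for each given pair. Choose $\eta>0$ so small that

$$
\Psi=\Phi+\eta(\|y\|^2+t^2+\epsilon^{-2})
$$

is less than $37$ at the corresponding points $z$. By Sard's theorem, the map $z\mapsto(\Psi-y^T\nabla_y\Psi,\nabla_y\Psi)$ has a regular value $(\ell,-a)$ with $38<\ell<39$ and $a$ arbitrarily small. We require that $\|a\|^2\le4\eta$ and that $|a^Ty|<1$ at the chosen points.

Let $\mathcal R=\{z:\epsilon>0,\ \Psi+a^Ty\le\ell\}$. On $\mathcal R$, the variables $y$ and $t$ are bounded, $\epsilon$ is at least some $\epsilon_0>0$, and $\Phi\le40$. Increasing $\epsilon$ preserves membership in $\mathcal R$. The projection of $\mathcal R$ to the $(t,\epsilon)$-plane is therefore the closed epigraph of a positive function $\sigma$. It contains the given pairs.

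The polynomial $H=\epsilon^2\det(\tilde\Gamma)(\Psi+a^Ty-\ell)$ has degree at most $\delta-4$. The set $I_{\bar\epsilon}$ is a projection of $\{H\le0,\ \epsilon_0\le\epsilon\le\bar\epsilon\}\subset\mathbb R^{p+2}$. Hence (F3) gives (a).

*The boundary.* The preimage of the regular value is the smooth, possibly disconnected curve

$$
\mathcal C=\{z:\epsilon>0,\ H=0,\ \nabla_yH=0\}\subset\mathcal R.
$$

These $p+1$ equations arise from those of the preimage by an invertible triangular transformation, so their Jacobian has full rank on $\mathcal C$. At a boundary point $(t,\epsilon)$ of $\operatorname{epi}\sigma$, the minimum of $\Psi+a^Ty$ over $y$ equals $\ell$. Thus every boundary point is the projection of a point of $\mathcal C$.

By the rank condition, $\mathcal C$ is covered by one-dimensional irreducible components of the complex zero set of $(H,\nabla_yH)$. By (F2), their degrees sum to at most $\delta^{p+1}$. Each component projects into a plane curve of no larger degree. Multiplying the equations of these curves and taking a nonzero real or imaginary part proves (b).

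*The integral.* Direct calculation gives

$$
X=S\widehat XS^T,\qquad SS^T=P\preceq I,\qquad (AS)(AS)^T=A^2P\preceq I.
$$

Differentiating (8) along $\mathcal C$ gives $M\bullet dX=dt$. Therefore

$$
\frac{dt}{\epsilon}=A\bullet dX=2(AS\widehat X)\bullet dS+(S^TAS)\bullet d\widehat X .
$$

Since $\|\widehat X\|_F\le7$ on $\mathcal C$, it follows that

$$
\frac{|dt|}{\epsilon}\le14\sum_{i,j}|dS_{ij}|+\sum_{i,j}|d\widehat X_{ij}|. \tag{9}
$$

Let $\psi$ be an entry of $S$ or $\widehat X$, and let $c$ be a regular value of $\psi$ on $\mathcal C$. The points of $\mathcal C$ with $\psi=c$ are nonsingular solutions of $p+2$ polynomial equations of degree at most $\delta$. By (F2), there are at most $\delta^{p+2}$ of them. Sard's theorem and the change of variables formula bound $\int_{\mathcal C}|d\psi|$ by $\delta^{p+2}$ times the length of an interval containing the values of $\psi$.

The $2N^2$ entries of $S$ lie in $[-1,1]$, and the $4N^2$ entries of $\widehat X$ lie in $[-7,7]$. Whenever $\sigma(t)$ is finite, $(t,\sigma(t))$ is the projection of a point of $\mathcal C$. By (9),

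$$
\int\frac{dt}{\sigma(t)}\le\int_{\mathcal C}\frac{|dt|}\epsilon\le(56+56)N^2\delta^{p+2}.\qquad\square
$$

**Theorem 1.** *Let $\mu>0$, and let $\Lambda$ and $D$ be given by (2). Every run of Algorithm 1 has the following properties.*

*(a) $\sum_{k\ge1}\|x^{k+1}-x^k\|\le\Lambda\sqrt\kappa$. In particular, $x^k$ converges to a point $\bar x$, and for every $\epsilon>0$ at most $\Lambda\sqrt\kappa/\epsilon$ steps are longer than $\epsilon$.*

*(b) With $\bar f=\lim_kf_\mu(x^k,Y^k)$,*

$$
\|x^k-\bar x\|=O(k^{-1/D}),\qquad f_\mu(x^k,Y^k)-\bar f=O(k^{-1-2/D}).
$$

*The implied constants may depend on the run.*

*(c) Every cluster point $(\bar x,\bar Y)$ satisfies $0\in\nabla f_\mu(\bar x,\bar Y)+N_{\Omega_c}(\bar x,\bar Y)$. If (1) satisfies Slater's condition and $x^Tx\le\kappa/2$ on $\mathcal F$, it is a KKT point of (3).*

**Proof.** Rescaling $(x,Y)$ to $(x/\sqrt\kappa,Y/\kappa)$ reduces the theorem to the case $\kappa=1$.

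(a) Fix $\bar k$. Call $k\in\{2,\dots,\bar k\}$ *good* if $d_k>0$ and $d_{k-1}\le2d_k$. Apply Lemmas 1 and 2 with $\eta\le\min\{d_k,d_k^2/4\}$ for all good $k$. Then $\sigma(\tilde t_k)\le3d_k$ for these $k$.

For $\epsilon>0$, let $\nu(\epsilon)$ count the good indices with $3d_k\le\epsilon\le6d_k$. The corresponding numbers $\tilde t_k$ lie in $I_\epsilon$. For two such indices $k<k'$, (4) gives

$$
\tilde t_k-\tilde t_{k'}\ge d_k^2-2\eta\ge d_k^2/2\ge\epsilon^2/72.
$$

By Lemma 2(a), $\nu(\epsilon)\le\delta^{p+2}+72|I_\epsilon|/\epsilon^2$, where $|I_\epsilon|$ is the Lebesgue measure. Fubini's theorem gives $\int_0^\infty|I_\epsilon|\epsilon^{-2}d\epsilon=\int dt/\sigma(t)$. Integrating over $0<\epsilon\le12$ and using Lemma 2(c), we obtain

$$
3\sum_{k\text{ good}}d_k\le(12+72\cdot112N^2)\delta^{p+2}.
$$

Every other index $k\ge2$ satisfies $d_k\le d_{k-1}/2$. Together with (5), this yields

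$$
\sum_{k\le\bar k}d_k\le2d_1+2\sum_{k\text{ good}}d_k\le5400N^2\delta^{p+2}\le22\,\delta^{p+4}\le\Lambda.
$$

Letting $\bar k\to\infty$ proves (a).

(b) Translate the variable $t$ so that $t_k\downarrow0$. If some $t_k=0$, the sequence $x^k$ is eventually constant by (4). Assume therefore that all $t_k>0$. Put $B=\delta^{p+1}\le D$ and $\theta=1-1/B$. We claim that, for some $c>0$ and all large $k$,

$$
d_{k-1}\ge c\,t_k^{\theta}. \tag{10}
$$

Apply Lemmas 1 and 2 with $\bar k=l$ and $\eta=1/l$. This gives functions $\sigma_l$, numbers $\tilde t_k^{\,l}$ and polynomials $R_l(t,\epsilon)$ of degree at most $B$. After normalizing the coefficients and passing to a subsequence, $R_l\to R\ne0$. For $0<c<1$, consider

$$
U=\{(t,\epsilon):t>0,\ t/c\le\epsilon\le ct^\theta\}.
$$

Its projection to the $t$-axis is $(0,t_*]$, where $t_*=c^{2B}$.

Among the monomials of $R$ of least total degree, let $t^{i_0}\epsilon^{j_0}$ have the largest $j_0$. The ratio of any other monomial $t^i\epsilon^j$ of $R$ to this one is

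$$
t^{\,i+j-i_0-j_0}(\epsilon/t)^{j-j_0}.
$$

On $U$, this ratio is at most $t/\epsilon\le c$ if $j<j_0$, and at most $t\le c$ if $j=j_0$. If $j>j_0$, then $i+j>i_0+j_0$, and the ratio is at most $t(ct^{-1/B})^{j-j_0}\le c$. We can therefore fix $c$ so small that $R$ has no zero on $U$.

Suppose that (10) fails for some $k\ge2$ with $t_k<t_*$. Fix $0<t_0<t_k$. For large $l$, the polynomial $R_l$ has no zero on the compact connected set $U_0=U\cap\{t\ge t_0\}$. Hence $U_0$ misses the boundary of $\operatorname{epi}\sigma_l$.

For large $l$, the point $(\tilde t^{\,l}_k,c(\tilde t^{\,l}_k)^\theta)$ lies in both $U_0$ and $\operatorname{epi}\sigma_l$, because $\sigma_l(\tilde t_k^{\,l})\le d_{k-1}+1/l$. Thus $U_0\subset\operatorname{epi}\sigma_l$, and $\sigma_l(t)\le t/c$ on $[t_0,t_*]$. Lemma 2(c) now gives $c\log(t_*/t_0)\le112N^2\delta^{p+2}$, which is false for small $t_0$. This proves (10).

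Put $\alpha=1-2/B$. By (4) and (10), $t_{k-1}-t_k\ge c^2t_k^{1+\alpha}$ for large $k$. If $t_k\ge t_{k-1}/2$, then $t_k^{-\alpha}-t_{k-1}^{-\alpha}\ge\alpha c^22^{-1-\alpha}$. Otherwise this difference is at least $(2^\alpha-1)t_1^{-\alpha}$. Hence $t_k=O(k^{-1/\alpha})=O(k^{-1-2/B})$. By the Cauchy–Schwarz inequality and (4),

$$
\sum_{i=k}^{2k-1}d_i\le\sqrt{kt_k}=O(k^{-1/B}).
$$

Summation over dyadic blocks proves (b).

(c) Passing to the limit in Step 2 shows that $(\bar x,\bar Y)$ minimizes $f_\mu(x,Y)+\mu\|x-\bar x\|^2$ over $\Omega_c$. This is the stated inclusion. Under the additional assumptions, $\Omega_c$ satisfies Slater's condition by [1, Lemma 1], so multipliers exist. $\square$

**Remark 1.** Parts (a) and (b) cannot be extended to $Y^k$ in general. Take $\varphi=0$, $n=2$ and the constraints $x^Tx\ge1$ and $\|x\|\le2$. Then $x^k=0$, with $Y^k$ alternating between $\operatorname{diag}(1,0)$ and $\operatorname{diag}(0,1)$, is a run.

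We now give a condition under which the matrices converge as well. The next lemma is an error-bound version of the one-step tightness results in [2,3].

**Lemma 3.** *Let $\mathcal X\subset\mathcal F$ be nonempty and compact. Let $\varphi_0$ be $L$-Lipschitz on $\{\|x\|^2\le\kappa\}$ and equal to $\varphi$ on $\mathcal X$. Suppose that a function $g\ge0$ and constants $\tau>0$ and $M_0>4L\tau$ satisfy*

$$
f_\mu(x,Y)\ge\varphi_0(x)+M_0g(x,Y),\qquad\operatorname{dist}(x,\mathcal X)\le\tau g(x,Y)\qquad\text{on }\Omega_c.
$$

*If $x^k\in\mathcal X$, then $g(x^{k+1},Y^{k+1})=0$ and $d_k\le L/\mu$. Moreover, $x^{k+1}$ minimizes $\varphi_0(x)+\mu\|x-x^k\|^2$ over $\mathcal X$.*

**Proof.** Write $g_+=g(x^{k+1},Y^{k+1})$. For every $x'\in\mathcal X$, comparison with $(x',x'x'^T)$ in Step 2 gives

$$
\varphi_0(x^{k+1})+M_0g_++\mu d_k^2\le\varphi_0(x')+\mu\|x'-x^k\|^2. \tag{11}
$$

The choice $x'=x^k$ gives $\mu d_k\le L$. Next let $x'$ be a point of $\mathcal X$ nearest to $x^{k+1}$, at distance $r\le d_k$. Then

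$$
M_0g_+\le Lr+\mu r(2d_k+r)\le4Lr\le4L\tau g_+.
$$

Thus $g_+=0$ and $x^{k+1}\in\mathcal X$. The last assertion follows from (11). $\square$

**Corollary 1.** *Suppose that (1) satisfies Slater's condition, that $x^Tx\le\kappa/2$ on $\mathcal F$, and that*

$$
\operatorname{dist}(x,\mathcal F)\le\tau\operatorname{tr}(Y-xx^T)\qquad\text{on }\Omega_c. \tag{12}
$$

*Let $L$ be a Lipschitz constant of $\varphi$ on $\{\|x\|^2\le\kappa\}$, and let $\mu>\|Q\|+4L\tau$. Start Algorithm 1 from $x^1\in\mathcal F$ and $Y^1=x^1(x^1)^T$. Then $Y^k=x^k(x^k)^T$ for all $k$, and $\bar x$ is a KKT point of (1). The stopping test $\|(x^{k+1},Y^{k+1})-(x^k,Y^k)\|\le\epsilon$ of [1] is met within $1+(1+2\sqrt\kappa)\Lambda\sqrt\kappa/\epsilon$ iterations.*

**Proof.** Apply Lemma 3 with $\mathcal X=\mathcal F$, $\varphi_0=\varphi$, $g=\operatorname{tr}(Y-xx^T)$ and $M_0=\mu-\|Q\|$. This gives $Y^k=x^k(x^k)^T$, and so $\|Y^{k+1}-Y^k\|_F\le2\sqrt\kappa\,d_k$. Theorem 1(a) gives the iteration bound.

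The point $(\bar x,\bar x\bar x^T)$ solves the convex subproblem centered at $\bar x$, and the trace constraint is inactive there. By Slater's condition, there are complementary multipliers for $G\succeq0$ and $\mathcal Ax-b\in K$ such that this point minimizes the Lagrangian over $\{Y\succeq xx^T\}$. Restricting to $Y=xx^T$ and differentiating at $\bar x$ gives the KKT conditions of (1). $\square$

Condition (12) holds, for example, if Robinson's constraint qualification holds at every point of $\mathcal F$. This follows from the local error bound [22, Theorem 2.87] and compactness.

## 3. Worst-Case Examples

When $K$ is a second-order cone, $p=m(m+1)/2+3$. We show that the powers of $n$ in Theorem 1 are then optimal up to an absolute additive constant. Chebyshev recursions are a known source of long descent paths [15,23], and iterated powers are the usual source of large Łojasiewicz exponents [11, Example 1]. The point of our construction is that a single quadratic equation encodes a whole recursion of length proportional to $n$.

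**Theorem 2.** *Let $m\ge2$, $J=m(m+1)/2-1$, $n\ge4J$ and $\Delta=\lfloor n/(2J)\rfloor^J$. There are two instances of (1), with $K$ a second-order cone, that satisfy Slater's condition and $x^Tx\le5$ on $\mathcal F$. With $\kappa=10$, they have the following properties.*

*(a) In the first instance, for every sufficiently small $\epsilon>0$, there are $\mu>0$ and $x^1\in\mathcal F$ such that every run from $(x^1,x^1(x^1)^T)$ satisfies*

$$
\sum_kd_k\ge\Delta/3,\qquad d_k>\epsilon\quad\text{for all }k\le\Delta/(10\epsilon).
$$

*(b) In the second instance, for every sufficiently large $\mu$, there are $x^1\in\mathcal F$ and $c>0$ such that every run from $(x^1,x^1(x^1)^T)$ satisfies $\|x^k-\bar x\|\ge ck^{-1/(2\Delta-2)}$.*

**Proof.** *Variables.* Put $\nu=\lfloor n/(2J)\rfloor\ge2$. Use scalars $s$ and $\omega$ and, for each $j=1,\dots,J$, the variables

$$
u_{j,2},\dots,u_{j,\nu},\qquad w_{j,1},\dots,w_{j,\nu-1},\qquad a_j.
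$$

There are $2+J(2\nu-1)\le n$ of them. Set $s_0=s$, $s_j=u_{j,\nu}$, $u_{j,0}=1$ and $u_{j,1}=s_{j-1}$. For constants $\alpha,\beta$ to be chosen, define

$$
e_{j,i}=u_{j,i+1}-\alpha s_{j-1}u_{j,i}+\beta u_{j,i-1}\qquad(1\le i\le\nu-1).
$$

The polynomials

$$
h_j=a_j-\sum_iw_{j,i}u_{j,i},\qquad E=\sum_j\Big(\sum_iw_{j,i}(u_{j,i+1}+\beta u_{j,i-1})-\alpha s_{j-1}a_j\Big)
$$

have degree two, and $E=w^Te$ whenever $h=0$.

Let $x=(x',x'')$. The block $x'$ consists of $s_J$, $\omega$, and the remaining variables among $s,u,w$ multiplied by a small $\eta>0$. The other block is $x''=\eta'a$. Any unused variables are appended to $x'$ and occur only in the ball constraint below. They start at zero and stay there, so we omit them.

*Constraints.* Choose a basis $F_1,\dots,F_J$ of the traceless matrices in $\mathbb S^m$, and impose

$$
\omega I+\sum_jh_jF_j\succeq0,\qquad\|x'\|\le2. \tag{13}
$$

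Taking traces shows that the first constraint forces $\omega\ge0$ and $\|h\|=O(\omega)$. Thus the feasible set is bounded. Given $\eta$, choose $\eta'$ so that $\|x''\|\le1$ on it. The point with $\omega=1$ and all other variables zero is strictly feasible.

Let $\mathcal X=\{x:\omega=0,\ h=0,\ \|x'\|\le2\}$ and $g=\omega+\operatorname{tr}(Y-xx^T)$. On $\Omega_c$, the same trace argument gives $\omega\ge0$ and $\|h(x)\|=O(g)$. Replacing $\omega$ by $0$ and $a$ by $a-h(x)$ produces a point of $\mathcal X$. Hence $\operatorname{dist}(x,\mathcal X)\le\tau g$ for some $\tau$.

Given a quadratic $\varphi_0$ with Lipschitz constant $L$ on $\{\|x\|^2\le\kappa\}$, take $\varphi=\varphi_0+M_0\omega$ with $M_0>4L\tau$. For $\mu\ge M_0+\|Q\|$, Lemma 3 applies. Every run from a rank-one point over $\mathcal X$ is therefore a proximal point sequence for $\varphi_0$ on $\mathcal X$, with $d_k\le L/\mu$.

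The manifold $\{\omega=0,h=0\}$ has global coordinates $\xi=(s,e,w)$. The parametrization $x=\Theta(\xi)$ and its inverse are polynomial. Put $F=\varphi_0\circ\Theta$ and $\mathfrak g=\Theta'^T\Theta'\succ0$. A step $\xi\mapsto\xi^+$ that ends where $\|x'\|<2$ satisfies

$$
\nabla F(\xi^+)+2\mu\,\Theta'(\xi^+)^T\big(\Theta(\xi^+)-\Theta(\xi)\big)=0,\qquad\xi^+-\xi=O(1/\mu). \tag{14}
$$

*Part (a).* Take $(\alpha,\beta)=(2,1)$ and $\varphi_0=E-\vartheta s$ with $\vartheta>0$, so that $F=w^Te-\vartheta s$. When $e=0$, the recursion gives $u_{j,i}=T_i(s_{j-1})$, where $T_i$ is the Chebyshev polynomial. Hence $s_J=T_\Delta(s)$ on the curve $\gamma(s)=\Theta(s,0,0)$.

On $[-\frac12,\frac12]$, we have $|T_\Delta'|\le2\Delta/\sqrt3$, and the variation of $T_\Delta$ is at least $2\lfloor\Delta/3\rfloor\ge2\Delta/5$. Choose $\eta$ so small that $\gamma([-\frac34,\frac34])$ lies in $\{\|x'\|<2\}$ and

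$$
\max_{|s|\le1/2}\|\gamma'(s)\|\le1.2\Delta,\qquad\int_{-1/2}^{1/2}\|\gamma'(s)\|\,ds\ge\frac{2\Delta}5. \tag{15}
$$

Consider the flow

$$
\mathfrak g(\xi)\dot\xi=-\nabla F(\xi). \tag{16}
$$

For $\vartheta=0$, the $s$-axis consists of equilibria. The linearization $-\mathfrak g^{-1}\nabla^2F$ there is similar to a symmetric matrix of corank one. Thus zero is a simple eigenvalue, and all other eigenvalues are real and nonzero.

Fenichel's theorem [24, Theorem 9.1] states that such a compact, normally hyperbolic arc of equilibria extends to a $C^2$ family of locally invariant arcs. For small $\vartheta$, we obtain an arc $(e,w)=\psi_\vartheta(s)$, $|s|\le\frac34$, with $\psi_\vartheta=O(\vartheta)$ in the $C^1$ norm. On this arc, the first row of (16) reads

$$
\big(\|\gamma'(s)\|^2+O(\vartheta)\big)\dot s=\vartheta.
$$

So the arc carries a trajectory from $s=-\frac12$ to $s=\frac12$. Up to factors $1+O(\vartheta)$, its speed in the $x$-space is $\vartheta/\|\gamma'\|$, its length is $\int\|\gamma'\|ds$, and its duration $T$ is $\vartheta^{-1}\int\|\gamma'\|^2ds$.

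Let $v$ be its minimum speed. By (15) and the Cauchy–Schwarz inequality,

$$
vT\ge(1+O(\vartheta))\frac{(2\Delta/5)^2}{1.2\Delta}.
$$

Fix $\vartheta$ so small that $vT>\Delta/8$ and the length exceeds $\Delta/3$. Let $x^1$ be the initial point of this trajectory.

Near the trajectory, (14) gives uniformly

$$
\xi^+=\xi-\frac1{2\mu}\mathfrak g(\xi)^{-1}\nabla F(\xi)+O(\mu^{-2}).
$$

By the discrete Gronwall inequality, the first $\lfloor2\mu T\rfloor$ steps of every run track the trajectory with error $O(1/\mu)$. Also, $2\mu d_k$ approximates its speed uniformly. For large $\mu$, the total length of these steps thus exceeds $\Delta/3$. Take $\mu=0.9v/(2\epsilon)$. For small $\epsilon$, all these steps are longer than $\epsilon$, and their number is at least $0.9vT/\epsilon-1\ge\Delta/(10\epsilon)$.

*Part (b).* Take $(\alpha,\beta)=(1,0)$ and $\varphi_0=E+s_J^2$. Now $s_J=s^\Delta$ when $e=0$. Therefore $s_J^2=s^{2\Delta}+r(s,e)^Te$ for a polynomial map $r$ with $r(0,0)=0$. Replace the coordinate $w$ by $\tilde w=w+r(s,e)$, and redefine $\Theta$, $F$ and $\mathfrak g$ accordingly. Then

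$$
F=\tilde w^Te+s^{2\Delta},\qquad\Theta(0)=0.
$$

Apply the implicit function theorem to (14), divided by $2\mu$, with $1/\mu$ as a parameter. For large $\mu$, every step near the origin is given by a smooth map $\xi^+=\mathcal T(\xi)$, with

$$
\mathcal T(0)=0,\qquad\mathcal T'(0)=\big(I+\mathfrak g(0)^{-1}\nabla^2F(0)/(2\mu)\big)^{-1}.
$$

This matrix has the simple eigenvalue $1$, whose eigenvector spans the $s$-axis. Its other eigenvalues are positive and different from $1$.

The center manifold theorem for maps [25, Section 5A] gives a locally invariant $C^1$ curve through the origin, tangent to that axis. On this curve, $\xi^+-\xi=(s^+-s)((1,0,0)+o(1))$ as $s\to0$. The first row of (14) becomes

$$
s=s^++(c_0+o(1))(s^+)^{2\Delta-1},\qquad c_0=\frac{\Delta}{\mu\,\mathfrak g_{11}(0)}>0.
$$

Start on the curve with small $s>0$. The successive values $s^{(k)}$ of this coordinate are positive and decrease to zero. Moreover,

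$$
(s^{(k+1)})^{2-2\Delta}-(s^{(k)})^{2-2\Delta}\to(2\Delta-2)c_0 .
$$

Hence $\bar x=0$ and $\|x^k\|\ge\eta s^{(k)}\ge ck^{-1/(2\Delta-2)}$ for some $c>0$. $\square$

## 4. Conclusions

We have strengthened the subsequential convergence theorem of [1] to explicit bounds on the length, the number of long steps and the convergence rate of the iterates $x^k$. These bounds are polynomial in $n$ for fixed $p$ and need no constraint qualification. For fixed $m\ge2$ and one second-order cone constraint, they compare with the examples as follows, up to factors depending only on $m$.

| Worst-case quantity | Lower bound | Upper bound |
|---|---|---|
| Length divided by $\sqrt\kappa$ | $n^{m(m+1)/2-1}$ | $n^{m(m+1)/2+7}$ |
| Steps longer than $\epsilon$, for $\kappa=10$ and small $\epsilon$ | $n^{m(m+1)/2-1}/\epsilon$ | $n^{m(m+1)/2+7}/\epsilon$ |
| Inverse of the rate exponent of $x^k$ | $n^{m(m+1)/2-1}$ | $n^{m(m+1)/2+4}$ |

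The constants are large, so the iteration bound improves on $O(\epsilon^{-2})$ only at high accuracy. Box constraints on all variables make $p$ grow with $n$, and the bounds are then no longer polynomial. The examples use special initial points and do not describe typical runs. We have not treated inexact subproblem solutions or the outer update of $\mu$, and the additive gaps in the exponents remain open.
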